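\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\Pone}{\mathcal{P}^{\mathrm{one}}}
\newcommand{\Ppr}{\mathcal{P}^{\mathrm{pr}}}

\title{Heavy Tails and Many Responses:\\ Minimax Limits for the Mixed Engression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hwang, Tan and Zhu prove that mixed engression is consistent in a bounded, dimension-normalized energy distance when the response dimension grows slowly. We ask how much of this dependence on dimension is unavoidable, taking the covariates to be uniform. Under Gaussian structural noise, none is: some estimator attains the compositional regression rate, up to logarithms, for all response and noise dimensions. Under Student-$t_\nu$ noise with $\nu<3$, the number of continuous responses carries a polynomial cost for every estimator, however smooth the generator. For $\nu\le2$, the minimax risk with $\sqrt n$ conditionally independent responses and $n^{1/4}$ covariates is at least of order $n^{-3/4}$. We prove matching exponents when each continuous response has its own noise, the dimensions are polynomial in $n$, and the structural functions are sufficiently smooth. For one-layer generators, the exponent at the hardest dimension is $3/4$ for $\nu\le2$ and $(2\nu-1)/(\nu+2)$ for $2\le\nu<3$, and the cost disappears exactly at $\nu=3$. In the worst case over compositional architectures, growing dimension lowers the exponent from $(2\nu+1)/(2\nu+2)$ to $(\nu+1)/(\nu+2)$ for $\nu\le2$, as if the degrees of freedom were halved.
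\end{abstract}

\section{Introduction}

A conditional distribution with many response coordinates can be learned only under structural assumptions and a loss that remains meaningful as the coordinates accumulate. \citet{HTZ} supply both for responses with continuous and binary components. Their extension of engression \citep{SM} assumes a compositional generator and uses a Cauchy energy distance that averages squared differences over each response block. They obtain polynomial rates under Gaussian and Student-$t$ noise. For the final sampler, their exponent is at most $1/8$, and their high-dimensional corollary requires a response dimension below $\sqrt n$ and a slowly growing noise dimension.

Existing minimax theory for energy distances suggests that the response should matter little. \citet{Pic} recover the mean-regression rate for a scalar response, and \citet{KTG} extend this conclusion to the Euclidean energy score in any fixed dimension. \citet{HXZ} and \citet{CGS} give upper bounds for neural engression with bounded responses. \citet{CFG} obtain optimal rates for a scalar response with a compositional quantile function. These results do not determine the risk when the number of heavy-tailed responses grows with the sample size.

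We show that the answer depends on the tails, although the loss is bounded. Under Gaussian noise, the growth conditions on the response and noise dimensions can be removed in the entire model (Theorem~\ref{thm:gauss}). Under Student-$t_\nu$ noise with $\nu<3$, the minimax risk is at least $n^{-1}$ times a positive power of the number of continuous responses, over a polynomial range of dimensions (Theorem~\ref{thm:lower}). The hard models are infinitely differentiable, and each response depends on at most one covariate and one noise variable.

We then determine the exponents when the continuous responses do not share noise, the dimensions are polynomial, and the regression exponent exceeds $1/2$. The result is exact for one-layer generators (Theorem~\ref{thm:one}) and sharp in the worst case over compositional architectures (Theorem~\ref{thm:deep}). The lower bounds apply to every estimator, including mixed engression. The upper bounds use different estimators, which are not computationally practical.

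The lower bound embeds in the energy distance the problem of summing a sparse vector of length $d$. Its elbow at sparsity $\sqrt d$ is known from \citet{CL} and \citet{CCT}, and \citet{CD} study a vector-valued version. The Student-$t$ upper bounds combine minimum-distance estimation \citep{Yat} with Maurey's sampling argument \citep{Pis}, which is also used in regression over $\ell_q$-hulls \citep{WPGY}. All proofs are in the appendices.

\subsection{Notation}

We write $\Vert\cdot\Vert$ for a Euclidean or Hilbert norm. For functions of the covariates, $\Vert\cdot\Vert_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^p)$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on the fixed model parameters, but not on $n$ or the dimensions. The relation $a\lessapprox b$ means $a\le C(\log n)^Cb$. Throughout, $n\ge3$ and $\bar\nu=\max\{\nu,2\}$.

\section{Preliminaries}

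This section recalls the loss and model of \citet{HTZ} and defines two submodels.

\subsection{Energy Distance and Minimax Risk}

We observe $n$ independent copies of $(X,Y)$, where $X\sim\mathrm{Unif}([0,1]^p)$ and $Y=(Y^c,Y^b)\in\R^{d_c}\times\{0,1\}^{d_b}$. Let
\[
\K(y,z)=\Big(1+\frac{\Vert y^c-z^c\Vert^2}{d_c}+\frac{\Vert y^b-z^b\Vert^2}{d_b}\Big)^{-1},\qquad
\Vert P-Q\Vert_\K^2=\iint\K\,d(P-Q)\,d(P-Q).
\]
The full-response energy distance is $\mathrm{ED}_F(P,Q)=2\Vert P-Q\Vert_\K^2$, twice the squared distance between kernel mean embeddings \citep{Sej}. The minimax risk over a class $\mathcal P$ is
\[
\risk_n(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\E\int_{[0,1]^p}\mathrm{ED}_F(\hat P_x,P_{Y\mid X=x})\,dx .
\]

\subsection{Compositional Mixed-Response Models}

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A function belongs to $\mathcal D^\beta(K)$ if the suprema of its derivatives of orders $1,\ldots,\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of its derivatives of order $\lfloor\beta\rfloor$ sum to at most $K$. The bounded H\"older ball also includes the supremum of the function in this sum.

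\begin{assumption}[Compositional model]\label{as:model}
The noise $\epsilon\in\R^k$ is independent of $X$ and has i.i.d.\ standard Gaussian or $t_\nu$ coordinates with distribution function $F$. The responses are
\[
Y^c=f^c(X,\epsilon),\qquad Y^b=\mathbf 1\{f^b(X,F(\epsilon))\ge0\}.
\]
Here $f^c=f_q\circ\cdots\circ f_0$, and the layers after $f_0$ are defined on whole Euclidean spaces. Each coordinate of $f_i$ depends on at most $t_i$ inputs, belongs to $\mathcal D^{\beta_i}(K_i)$, and has absolute value at most $C_{\rm anc}$ at the origin. The score $f^b$ is a composition of the same kind, with its own parameters, bounded H\"older balls, and cubes of bounded size as domains. It satisfies $\sup_{x,j}\Pr(|f^b_j(x,F(\epsilon))|\le s)\le C_\gamma s$ for $0<s\le r_0$.
\end{assumption}

All parameters other than the dimensions and intermediate widths are fixed and known. We assume that they admit the constant score $f^b\equiv-1$. Define the complexity index
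\[
\alpha_c=\max_{0\le i\le q}\frac{t_i}{\beta_i\prod_{l>i}(\beta_l\wedge1)},
\]
define $\alpha_b$ in the same way for $f^b$, and put $\alpha=\max\{\alpha_c,\alpha_b\}$. The corresponding regression rate is $n^{-2/(2+\alpha)}$ \citep{SH}. Tracing a response coordinate back through the layers shows that it \emph{reads} at most $T$ covariates and noise variables, where $T$ is a fixed constant.

\begin{definition}[Private noise]
The class $\Ppr$ consists of the Student-$t_\nu$ models in which no noise variable read by a continuous response is read by any other response. The one-layer class $\Pone$ is the special case
\[
Y_j^c=f_j(X_{S_j},\epsilon_j),\qquad |S_j|\le t,\qquad f_j\in\mathcal D^\beta(K),
\]
with $t\ge1$, $\beta\ge1$ and $\alpha_b\le t/\beta$. For this class we set $\alpha=t/\beta$.
\end{definition}

The binary responses may still share noise among themselves.

\section{Minimax Theory for Mixed Responses}

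\subsection{Dimension-Free Bounds under Gaussian Structural Noise}

We begin with the benchmark against which heavy tails are compared.

\begin{theorem}[Gaussian noise]\label{thm:gauss}
Let $\mathcal P$ be the Gaussian class in Assumption~\ref{as:model}. For all $p,d_c,d_b,k$,
\[
\risk_n(\mathcal P)\lessapprox n^{-2/(2+\alpha)}+\frac{\log p}{n}.
\]
If $q=1$, $(t_0,t_1)=(t,2)$, $(\beta_0,\beta_1)=(\beta,2\beta)$, $\beta\ge1$, $\alpha_b\le t/\beta$ and $p\ge t$, then also $\risk_n(\mathcal P)\gtrsim\min\{1,n^{-2/(2+\alpha)}+n^{-1}\log p\}$.
\end{theorem}

The responses may share noise in any pattern. The dimensions $d_c,d_b,k$ do not enter the bound, even logarithmically.

\subsection{Lower Bounds under Student-$t$ Structural Noise}

The next result rules out an analogue of Theorem~\ref{thm:gauss} for $\nu<3$.

\begin{theorem}[The cost of response dimension]\label{thm:lower}
There is a constant $d_0$ such that, if $d_0\le d_c\le n^{2/(2+\bar\nu)}$, $p\ge\sqrt{d_c}$ and $k>d_c$, then
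\[
\risk_n(\Pone)\gtrsim\frac{d_c^{(3-\bar\nu)/2}}{n}.
\]
The same bound holds for every Student-$t_\nu$ class in Assumption~\ref{as:model} whose continuous generator has $t_0\ge2$ and all $\beta_i\ge1$.
\end{theorem}

For $\nu\le2$ the bound is $\sqrt{d_c}/n$, which reaches $n^{-3/4}$ at $d_c=\sqrt n$. The following example describes the mechanism informally.

\begin{example}[Covariate effects confined to rare spikes]
Let $\nu=2$ and $d_c=d=\sqrt n$. Each response is zero except for a spike of random size $\asymp\sqrt d$, which occurs with probability $\asymp1/d$. One of $\sqrt d$ covariates shifts the spike by a small constant. A response spikes about $d$ times in the sample, too rarely to reveal which covariate affects it. Each covariate affects about $\sqrt d$ responses, too few to be detected by pooling. Nevertheless, each covariate changes $\E[\K(Y,0)\mid X]$ by $\asymp n^{-1/2}$. These $\sqrt d$ effects are orthogonal and give an error of order $\sqrt d/n$.
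\end{example}

\subsection{High-Dimensional Exponents under Private Noise}

Fix $A\ge1$. Let $\risk_n^*(\mathcal P,\bar d)$ be the supremum of $\risk_n(\mathcal P)$ over $p,d_b\le n^A$, $d_c\le\bar d$ and all $k$.

\medskip\noindent\textbf{Rate Parameters.} Put $\kappa_{\rm reg}=2/(2+\alpha)$ and
\[
\kappa_0(\nu)=\frac{2\nu+1}{2\nu+2},\qquad
\kappa_1(\nu)=\frac{2\bar\nu-1}{\bar\nu+2},\qquad
\kappa_2(\nu)=\begin{cases}(\nu+1)/(\nu+2),&\nu\le2,\\ \kappa_0(\nu)\wedge\kappa_1(\nu),&\nu\ge2.\end{cases}
\]

\begin{theorem}[One-layer generators]\label{thm:one}
Suppose $\alpha<2$. For every $\nu>0$ and fixed $\bar d\ge1$,
\[
\risk_n^*(\Pone,\bar d)=n^{-\kappa_{\rm reg}+o(1)},\qquad
\risk_n^*(\Pone,n^A)=n^{-(\kappa_{\rm reg}\wedge\kappa_1(\nu))+o(1)}.
\]
\end{theorem}

Thus each marginal distribution can be estimated at the regression rate under every tail index, while their product may not be. Since $\kappa_1(\nu)<1$ exactly when $\nu<3$, dimension leaves the exponent unchanged at all these smoothness levels if and only if $\nu\ge3$. Finite variance is not sufficient.

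\begin{theorem}[Compositional generators]\label{thm:deep}
Let $\nu>0$ and fix $\bar d\ge d_0$. For all structural parameters with $\alpha<2$,
\[
\risk_n^*(\Ppr,\bar d)\le n^{-(\kappa_{\rm reg}\wedge\kappa_0(\nu))+o(1)},\qquad
\risk_n^*(\Ppr,n^A)\le n^{-(\kappa_{\rm reg}\wedge\kappa_2(\nu))+o(1)}.
\]
Conversely, for every $\alpha\in(0,2)$ and $\eta>0$, there is a two-layer class of index $\alpha$ for which
\[
\risk_n^*(\Ppr,\bar d)\gtrsim n^{-(\kappa_{\rm reg}\wedge\kappa_0(\nu))-\eta},\qquad
\risk_n^*(\Ppr,n^A)\gtrsim n^{-(\kappa_{\rm reg}\wedge\kappa_2(\nu))-\eta}
\]
for all large $n$. These lower bounds use a fixed number of covariates.
\end{theorem}

For $\nu\le2$ we have $\kappa_2(\nu)=\kappa_0(\nu/2)$, so growing dimension has the same effect as halving the degrees of freedom. More generally, $\kappa_2(\nu)<\kappa_0(\nu)$ exactly when $\nu<(3+\sqrt{41})/4\approx2.35$.

\section{Discussion}

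A bounded discrepancy makes the population objective well defined without moments, but it does not make the risk insensitive to them. Normalization by dimension lets a single coordinate of size $\sqrt{d_c}$ change the discrepancy by a constant. Below three degrees of freedom, such values are frequent enough to affect the loss and too rare to reveal their dependence on the covariates. Under Gaussian noise they are negligible, and the growth conditions of \citet{HTZ} on the response and noise dimensions are not intrinsic to the problem.

Two questions remain open. When continuous responses share Student-$t$ noise, our lower bounds still apply, but we have no matching upper bound. We also do not know whether empirical minimization of the augmented energy loss attains the exponents found here.

\appendix

\section{Proofs of the Lower Bounds}

In this appendix $Y^b\equiv0$ and $d=d_c$.

\subsection{Location Models}

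\begin{lemma}\label{lem:loc}
Let $Y^c=(m(X)+c\epsilon_1)\mathbf 1_d$, where $m$ ranges over the functions of any $t\le p$ covariates in a bounded $\beta$-H\"older ball of fixed radius at most one. Under either noise family, the minimax risk is $\gtrsim\min\{1,n^{-2\beta/(2\beta+t)}+n^{-1}\log p\}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $c\epsilon_1$. Since $(1+y^2)^{-1}=\frac12\int e^{\mathrm i\omega y-|\omega|}d\omega$, the energy distance between locations $m,m'\in[-1,1]$ is
\[
\int|\varphi(\omega)|^2|e^{\mathrm i\omega m}-e^{\mathrm i\omega m'}|^2e^{-|\omega|}d\omega\gtrsim(m-m')^2.
\]
The Kullback--Leibler divergence is $\lesssim(m-m')^2$. Hence the usual regression argument applies \citep[Theorem 2.5 and Section 2.6]{Tsy}. Disjoint bumps of width $n^{-1/(2\beta+t)}$ give the first term. The functions $a(x_l-1/2)$, $l\le p$, with $a^2=c\min\{1,n^{-1}\log p\}$, give the second.
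\end{proof}

This proves the lower bound in Theorem~\ref{thm:gauss}. With $d=1$, it also gives the lower bound $n^{-\kappa_{\rm reg}}$ in Theorem~\ref{thm:one}.

\subsection{The Spike Construction}

Fix smooth functions $\psi,\chi:\R\to[0,1]$ with compact supports in $(0,1)$ and $(1/3,2/3)$, respectively, such that $\psi(v)=v$ on $[1/4,3/4]$ and $\chi\not\equiv0$. Let $L\ge\sqrt d$ and $\delta\in(0,1]$, and let $N\ge N_0\ge1$ be integers. Put
\[
B=\lceil\sqrt d\rceil,\qquad \rho=(N_0L)^{-\nu},\qquad w=L^{-\nu}N^{-1-\nu},\qquad a=a_0\delta/\sqrt d .
\]
For $N\le i<2N$ and $1\le b\le B$, let $g_{ib}(x)=\cos(2\pi k_{ib}^\top x)$, where the vectors $k_{ib}\in\Z^p$ are pairwise linearly independent. The variables $g_{ib}(X)$ are then pairwise independent, with mean zero and variance $1/2$.

Draw independent uniform signs $\sigma_{ib}$ and independent labels $b_{ji}$, for $j\le d$ and $N\le i<2N$. A label is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\ldots,B\}$. Set $z_{ji}=a\sigma_{ib}g_{ib}$ if $b_{ji}=b\ge1$. Set $z_{ji}=0$ if $b_{ji}=0$ or $i\notin[N,2N)$. Define
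\begin{equation}\label{eq:spike}
Y_j^c=c_0\sqrt d\sum_{i\ge N_0}\big\{\psi(\epsilon_j/L-i)+z_{ji}(X)\chi(\epsilon_j/L-i)\big\}.
\end{equation}

\begin{proposition}\label{prop:spike}
Fix $c_0\in(0,1]$. There are $a_0\in(0,1]$ and $d_0=d_0(\nu)$ such that, if
\begin{equation}\label{eq:cond}
d\ge d_0,\qquad d\rho\le1,\qquad n\delta^2w^2\le d\rho,
\end{equation}
then the Bayes risk under this prior is $\gtrsim\delta^2N\sqrt d\,w^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: the signs cannot be recovered.}
If $\epsilon_j/L=i+v$ with $i\ge N_0$ and $v\in[0,1)$, let $V_j=v+z_{ji}(X)\chi(v)$. Otherwise let $V_j=0$. For small $a_0$ we have $Y^c_j=c_0\sqrt d\,\psi(V_j)$, so we may assume that $V_j$ is observed.

Let $p_i(v)=LF'(L(i+v))$ on $[0,1]$. Then $p_i\asymp L^{-\nu}i^{-1-\nu}$ and $|p_i'|\lesssim p_i$. By a change of variables, the image $p_{i,z}$ of this density under $v\mapsto v+z\chi(v)$ satisfies $|p_{i,z}-p_i|\lesssim|z|p_i$. Given $X$, the law of $V_j$ therefore has a fixed atom at zero and a density $\sum_{i\ge N_0}p_{i,z_{ji}}\gtrsim\rho$ on $(0,1)$. Changing one $z_{ji}$, with $N\le i<2N$, from zero to a value in $[-a,a]$ produces a $\chi^2$-divergence of at most $Cw^2a^2/\rho\le Ca_0^2/n$.

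Fix $(i,b)$. Condition on the design, on all other signs, and on the labels $b_{ji'}$ with $i'\ne i$. The $d$ columns of observations are independent, and column $j$ has law
\[
M_j^\pm=\frac12Q_{j0}+\frac1{2B}Q_{jb}^\pm+\frac1{2B}\sum_{b'\notin\{0,b\}}Q_{jb'}.
\]
Here the second subscript is the value of $b_{ji}$, and $\pm$ is the value of $\sigma_{ib}$. By the preceding paragraph, $\chi^2(Q_{jb}^\pm\Vert Q_{j0})\le\eta_0:=\exp(Ca_0^2)-1$. Since $M_j^-\ge Q_{j0}/2$,
\[
\chi^2(M_j^+\Vert M_j^-)\le\frac1{2B^2}\int\frac{(dQ_{jb}^+-dQ_{jb}^-)^2}{dQ_{j0}}\le\frac{2\eta_0}{B^2}.
\]
The total Kullback--Leibler divergence is at most $2\eta_0$. For small $a_0$, Pinsker's inequality shows that every estimator of $\sigma_{ib}$ errs with probability at least $1/4$.

\emph{Step 2: the signs affect the loss.}
Conditional independence gives
\[
m(x):=\E[\K(Y,0)\mid X=x]=\int_0^\infty e^{-\tau}\prod_{j=1}^d\{1-u_j(\tau,x)\}\,d\tau,
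\]
where $u_j(\tau,x)=\E[1-e^{-\tau(Y^c_j)^2/d}\mid X=x]$. We can write $u_j=u_0(\tau)+\sum_{i=N}^{2N-1}\gamma_i(\tau,z_{ji}(x))$, with
\[
\gamma_i(\tau,z)=\int_0^1\big\{e^{-\tau c_0^2\psi^2}-e^{-\tau c_0^2(\psi+z\chi)^2}\big\}p_i\,dv .
\]
For $|z|\le a$, differentiation gives $0\le\partial_z\gamma_i\le C\tau w$ for all $\tau$, and $\partial_z\gamma_i\ge cw$ for $\tau\in[1,2]$.

Let $\bar u_j=\E_Xu_j$ and $\xi_j=(u_j-\bar u_j)/(1-\bar u_j)$. For large $d_0$ we have $0\le u_j\le C\rho\le C/d\le1/4$. Hence $\Pi:=\prod_j(1-\bar u_j)\in[c,1]$, $|\xi_j|\le1/3$ and $\sum_j|\xi_j|\le C$. Expanding the logarithm gives
\[
\prod_j(1-u_j)=\Pi\Big(1-\sum_j\xi_j+R\Big),\qquad |R|\lesssim\Big(\sum_j\xi_j\Big)^2+\sum_j\xi_j^2 .
\]
Put $G_{ib}=\#\{j:b_{ji}=b\}$ and $\Gamma=\sum_{i}\sum_{b\ge1}G_{ib}^2$. The variable $\sum_j\xi_j$ is a sum over $(i,b)$ of centered functions of $g_{ib}(X)$, bounded by $C\tau waG_{ib}$. Pairwise independence, applied to this sum and to each $\xi_j$, gives $\E_X|R|\lesssim\tau^2w^2a^2\Gamma$. It also gives
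\[
\sigma_{ib}\Big\langle\sum_j\xi_j,g_{ib}\Big\rangle=\sum_{j:b_{ji}=b}\frac{\E_X[\sigma_{ib}g_{ib}\,\gamma_i(\tau,a\sigma_{ib}g_{ib})]}{1-\bar u_j}.
\]
This is nonnegative for every $\tau$ and at least $cwaG_{ib}$ on $[1,2]$. Therefore
\[
-\sigma_{ib}\langle m,g_{ib}\rangle\ge cwaG_{ib}-Cw^2a^2\Gamma .
\]
The count $G_{ib}$ is binomial with mean $d/(2B)\ge\sqrt d/4$, and $\E\Gamma\le2Nd^{3/2}$. For large $d_0$, with prior probability at least $7/8$, both $G_{ib}\ge\sqrt d/8$ and $\Gamma\le32Nd^{3/2}$. Since $Nwd\le d\rho\le1$, the subtracted term is then at most $Cwa^2\sqrt d$. For small $a_0$ we conclude that, on this event,
\begin{equation}\label{eq:sep}
-\sigma_{ib}\langle m,g_{ib}\rangle\gtrsim\delta w .
\end{equation}

\emph{Step 3: summation.}
Given an estimator, put $\hat m(x)=\int\K(y,0)\,d\hat P_x(y)$. The function $\K(\cdot,0)$ has unit norm in the reproducing kernel Hilbert space. Hence the loss is at least
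\[
2\Vert\hat m-m\Vert_2^2\ge4\sum_{i,b}\langle\hat m-m,g_{ib}\rangle^2.
\]
Estimate $\sigma_{ib}$ by the sign of $-\langle\hat m,g_{ib}\rangle$. With probability at least $1/8$, this estimate is wrong and \eqref{eq:sep} holds. Each of the $NB$ summands therefore has expectation $\gtrsim\delta^2w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=N_0=1$, $L=d^{\bar\nu/(2\nu)}$, $g_{1b}(x)=\cos(2\pi x_b)$ and $\delta^2=d^{1+\bar\nu/2}/n$. Then $w=\rho=d^{-\bar\nu/2}$, condition \eqref{eq:cond} holds, and $\delta^2\sqrt d\,w^2=d^{(3-\bar\nu)/2}/n$.

Each coordinate in \eqref{eq:spike} reads at most one covariate and vanishes at the origin. Because $L\ge\sqrt d$ and $a\sqrt d\le1$, its derivatives of order $l\ge1$ are bounded by $C_lc_0$. It thus belongs to the required ball when $c_0$ is small. In a deeper class, let each later layer multiply its input by a small constant.
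\end{proof}

Taking $d=\lfloor n^{2/(2+\bar\nu)}\rfloor$ gives the lower bound $n^{-\kappa_1(\nu)}$ in Theorem~\ref{thm:one}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:deep}]
Fix a large $p$. Take $q=1$, $(t_0,t_1)=(p+1,2)$, $(\beta_0,\beta_1)=((p+1)/\alpha,2/\alpha)$ and $\alpha_b\le\alpha$. Lemma~\ref{lem:loc} with $d=1$ gives the exponent $2/(2+\alpha p/(p+1))$, which is within $\eta$ of $\kappa_{\rm reg}$ for large $p$.

Next let $H=\lceil n^{1/(p-1)}\rceil$ and $\delta=H^{-\lceil\beta_1\rceil}$, so that $\delta^2\gtrsim n^{-\eta}$ for large $p$. If $NB\le n$, we can choose distinct $k_{ib}\in\{1\}\times\{1,\ldots,H\}^{p-1}$. Let $\chi_1$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/3,2/3]$. For response $j$, the first layer computes
\[
s=c_1\epsilon_j,\qquad s'=\frac{c_1}{H}\sum_{i:b_{ji}\ge1}\chi_1(\epsilon_j/L-i)\,k_{i,b_{ji}}^\top x .
\]
The second layer computes \eqref{eq:spike} with $\epsilon_j$ replaced by $s/c_1$ and every $g_{i,b_{ji}}(x)$ replaced by $\cos(2\pi Hs'/c_1)$. The composition equals \eqref{eq:spike}. The first layer is admissible for small $c_1$. Since $a\sqrt d\,H^{\lceil\beta_1\rceil}\le1$, the second is then admissible for small $c_0$.

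Each of the following choices satisfies \eqref{eq:cond} and $NB\le n$ for large $n$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Range & $d$ & $L$ & $N_0$ & $N$ & Order of $N\sqrt d\,w^2$\\
\midrule
$\nu>0$ & $d_0$ & $d^{\bar\nu/(2\nu)}$ & $1$ & $\lceil n^{1/(2\nu+2)}\rceil$ & $n^{-\kappa_0(\nu)}$\\
$\nu\ge2$ & $\lceil n^{2/(\nu+2)}\rceil$ & $\sqrt d$ & $1$ & $1$ & $n^{-\kappa_1(\nu)}$\\
$\nu\le2$ & $\lceil n^{\nu/(\nu+2)}\rceil$ & $\sqrt d$ & $N$ & $\lceil d^{1/\nu-1/2}\rceil$ & $n^{-(\nu+1)/(\nu+2)}$\\
\bottomrule
\end{tabular}
\end{center}
Indeed, $nw^2\le\rho^2$ in the first row. In the second, $w=\rho$ and $n\rho\le d$. In the third, $w=\rho/N$, $c/d\le\rho\le1/d$ and $n\le d^2N^2$. Proposition~\ref{prop:spike} completes the proof.
\end{proof}

\section{Proof of the Gaussian Upper Bound}

We regard a coordinate $f$ of $f^c$ as a function of $x$ and of the noise variables $\varepsilon\in\R^T$ that it reads, adding unused variables if necessary.

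\begin{lemma}[Local covers]\label{lem:cover}
There is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:osc}
|f(x,\varepsilon)-f(x',\varepsilon')|\le C_0(1+\Vert\varepsilon-\varepsilon'\Vert_\infty),\qquad |f(x,\varepsilon)|\le C_0(1+\Vert\varepsilon\Vert_\infty).
\end{equation}
Let $R\ge1$, let $Q\subset[-R,R]^T$ be a cube of side $\ell\ge1$, and let $0<\delta\le1$. The admissible coordinates, restricted to $[0,1]^p\times Q$, have a uniform $\delta$-cover of log-cardinality at most $C\ell^C\delta^{-\alpha_c}+C\log(2pR)$. For coordinates of $f^b$, the corresponding bound is $C\delta^{-\alpha_b}+C\log(2p)$.
\end{lemma}

\begin{proof}
Unfold $f$ into a tree with a bounded number of nodes. A node in layer $i$ is globally $(\beta_i\wedge1)$-H\"older, which together with the anchor bound gives \eqref{eq:osc}. The same argument shows that the inputs of each node lie in a box of side $C\ell$ with integer corners of size at most $CR$. On this box, the node differs by an integer of size at most $CR$ from a member of a bounded H\"older ball of radius $C\ell$. Specifying these integers and the leaves costs $C\log(2pR)$.

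A bounded $\beta$-H\"older ball on a $t$-dimensional cube has uniform entropy $O(\delta^{-t/\beta})$ \citep[Theorem 2.7.1]{VW}. After rescaling, we use this to cover layer $i$ at accuracy $(c\delta)^{1/\prod_{l>i}(\beta_l\wedge1)}$. Project each approximate input onto its box and propagate the errors through the true H\"older maps, as in \citet{SH}. The resulting error is at most $\delta$. The proof for $f^b$ is the same with bounded boxes.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Let $R=C\sqrt{\log n}$ and $B=C_0(1+R)$. Clip each response to $[-B,B]$, obtaining $\tilde Y$. For large $C$, we have $\Pr(\Vert\varepsilon\Vert_\infty>R)\le1/n$ and $\E[(Y_j-\tilde Y_j)^2\mid X]\lesssim1/n$. The squared kernel distance between the two conditional laws is at most $\E[2-2\K(Y,\tilde Y)\mid X]\lesssim1/n$. It therefore suffices to estimate the law of $\tilde Y$.

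Let $J$ be a uniform coordinate of a uniformly chosen block, so that $\K(y,z)^{-1}=1+2\E_J(y_J-z_J)^2$. Put $\gamma=16B^4$, $S=\mathrm{diag}(1,1,-1)$ and
\[
\psi(y)=(\gamma+\tfrac12)^{-1/2}\big(\sqrt\gamma-2y^2/\sqrt\gamma,\ 2y,\ 2y^2/\sqrt\gamma\big)^\top .
\]
On $[-B,B]$, this map is $1$-Lipschitz, has norm at most one, and satisfies $(\gamma+\frac12)\psi(y)^\top S\psi(z)=\gamma-2(y-z)^2$. A geometric series gives
\[
\K(y,z)=\sum_{m\ge0}v_m\{\E_J\psi(y_J)^\top S\psi(z_J)\}^m,\qquad v_m=\frac{(\gamma+1/2)^m}{(\gamma+1)^{m+1}}.
\]
For independent copies $\mathbf J=(J_1,\ldots,J_m)$ of $J$, write $\psi_{\mathbf J}(y)=\bigotimes_l\psi(y_{J_l})$. Since $S^{\otimes m}$ has operator norm one, any two laws on the clipped space satisfy
\begin{equation}\label{eq:dom}
\Vert P-Q\Vert_\K^2\le\sum_{m\ge1}v_m\E_{\mathbf J}\Big\Vert\int\psi_{\mathbf J}\,d(P-Q)\Big\Vert^2 .
\end{equation}

Fix a tuple of length $m$. Replace its structural functions by members of the covers in Lemma~\ref{lem:cover}, with $Q=[-R,R]^T$. Record also which of their $mT$ noise inputs coincide. There are at most $(mT)^{mT}$ such patterns, whatever $k$ is. By the margin condition, a replacement changes a binary coordinate with conditional probability $O(\delta)$. Thus $\E[\psi_{\mathbf J}(\tilde Y)\mid X=x]$ is uniformly within $Cm(\delta+1/n)$ of a member of a known finite family. This family takes values in the unit ball and has log-cardinality $\lessapprox m^2(\delta^{-\alpha}+\log p)$.

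Use least squares over this family. The excess squared loss is bounded by $4$, and its second moment is at most $16$ times its mean. Bernstein's inequality and a union bound therefore give an expected squared $L^2$ error
\[
\lessapprox m^2\{\delta^2+(\delta^{-\alpha}+\log p)/n\}.
\]
Take $\delta=n^{-1/(2+\alpha)}$, and note that $\sum_mv_mm^2\lesssim\gamma^2\lessapprox1$.

Finally, for each $x$, choose a law on $[-B,B]^{d_c}\times\{0,1\}^{d_b}$ whose moments are nearest to these estimates, up to $1/n$, in the norm on the right of \eqref{eq:dom}. The choice can be made measurably from a countable dense set. The triangle inequality completes the proof.
\end{proof}

\section{Proofs of the Student-$t$ Upper Bounds}

We treat the four upper bounds in Theorems~\ref{thm:one} and \ref{thm:deep} together. Each claimed exponent $\kappa$ exceeds $1/2$. Fix $r\in(0,1)$ with $1-r/2<\kappa$, and put $\Delta_n=n^{-1+r/2}$. It suffices to prove a bound $\lessapprox\Delta_n$ for large $n$. In every case $r>2\alpha/(2+\alpha)$, and for $\Ppr$ we also have $r>1/(1+\nu)$.

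\subsection{Reduction to Marginals and One Sum}

The identity $(1+s)^{-1}=\int_0^\infty e^{-\tau-\tau s}d\tau$ writes $\K$ as a mixture of product kernels. The two response blocks are conditionally independent, so the error of a product estimator is at most twice the sum of the errors for the separate blocks. The law of the binary block does not depend on the noise family. The preceding proof, applied to that block alone, bounds its error by $\lessapprox n^{-2/(2+\alpha_b)}$. From now on, $Y=Y^c$ and $d=d_c$.

We have $|e^{-\tau s}-e^{-\tau's}|\le|\log(\tau/\tau')|$ for $s\ge0$. At a cost of $O(1/n)$, it is therefore enough to treat the kernels $e^{-h\Vert y-z\Vert^2}$ with
\[
h=\tau/d,\qquad \tau\in n^{-2}\Z\cap[1/n,\log n].
\]
Let $\phi$ be a feature map of $e^{-h(y-z)^2}$ on $\R$, and define
\[
\zeta(y)=1-e^{-hy^2},\quad \mu_j(x)=\E[\phi(Y_j)\mid X=x],\quad a_j(x)=\E[\zeta(Y_j)\mid X=x],\quad a=\sum_ja_j .
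\]
The embedding of the conditional law is $\bigotimes_j\mu_j(x)$, and $a_j=1-\langle\mu_j,\phi(0)\rangle$. Primes will refer to a second model.

\begin{lemma}[Products]\label{lem:tensor}
At every $x$, with $\delta_j=\mu_j-\mu_j'$,
\[
\Big\Vert\bigotimes_j\mu_j-\bigotimes_j\mu_j'\Big\Vert^2\lesssim(a-a')^2+(1+a+a')\sum_j\Vert\delta_j\Vert^2 .
\]
\end{lemma}

\begin{proof}
At most $2(a+a')$ indices have $a_j+a_j'>1/2$. Their contributions to the tensor difference and to $a-a'$ are each bounded by the sum of their $\Vert\delta_j\Vert$. By Cauchy--Schwarz, we may discard these indices.

For the others, put $v_j=\mu_j'+s\delta_j$, $0\le s\le1$. Then $1/2\le\Vert v_j\Vert\le1$ and $\Vert v_j-\phi(0)\Vert^2\le2(a_j+a_j')$. Write $\delta_j=\gamma_jv_j+\delta_j^\perp$, with $\delta_j^\perp\perp v_j$. The derivative of $\bigotimes_jv_j$ in $s$ splits into orthogonal terms, so its squared norm is at most $(\sum_j\gamma_j)^2+\sum_j\Vert\delta_j\Vert^2$. Moreover,
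\[
|\gamma_j-(a_j'-a_j)|=\Big|\Big\langle\delta_j,\frac{v_j}{\Vert v_j\Vert^2}-\phi(0)\Big\rangle\Big|\le\Vert\delta_j\Vert\frac{\Vert v_j-\phi(0)\Vert}{\Vert v_j\Vert}\lesssim\Vert\delta_j\Vert(a_j+a_j')^{1/2}.
\]
Sum over $j$, apply Cauchy--Schwarz, and integrate in $s$.
\end{proof}

The marginal errors thus add in squares. The effect of dimension is confined to the scalar function $a$.

\subsection{The Estimator}

\noindent\textbf{Statistics.}
Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\Z}\chi(\cdot-i)=1$. Split $\zeta$ into the nonnegative steps
\[
\zeta_i(y)=\int_0^y\zeta'(s)\chi(s-i)\,ds .
\]
With $I=\lceil\sqrt{(A+2)h^{-1}\log n}\rceil$, we have $0\le\zeta-\sum_{|i|\le I}\zeta_i\le n^{-A-2}$. For dyadic $1\le M\le I+1$, let $I_M=\{i:|i|\le I,\ M\le1+|i|<2M\}$. Note that $hM^2\lesssim\log n$.

Let $\Psi$ contain the functions $\zeta_i$, $|i|\le I$, for every grid value of $\tau$. Let it also contain $\cos(\omega y)-1$ and $\sin(\omega y)$ for $\omega\in n^{-A'}\Z$ with $0<|\omega|\le A'\log n$, where $A'$ is a large constant. Our statistics $Z$ are
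\[
\psi(Y_j)\quad(\psi\in\Psi,\ j\le d),\qquad Z_M=\sum_j\sum_{i\in I_M}\zeta_i(Y_j),\qquad \sum_j\zeta(Y_j).
\]
There are polynomially many of them.

Put $L_\psi=\Vert\psi'\Vert_\infty$ for $\Ppr$, and $L_\psi=\max_{1\le l\le\lceil\beta\rceil}\Vert\psi^{(l)}\Vert_\infty$ for $\Pone$. The trigonometric functions have $L_\psi\lessapprox|\omega|$. Since $|\zeta'(y)|\le2h|y|$ and $|\zeta^{(l)}|\lesssim h^{l/2}\lessapprox h$ for $l\ge2$,
\begin{equation}\label{eq:steps}
\Vert\zeta_i\Vert_\infty+L_{\zeta_i}\lessapprox hM,\qquad i\in I_M .
\end{equation}

\noindent\textbf{Test functions.}
Partition the private noise space of a response into unit cells $u+[0,1)^T$, $u\in\Z^T$. Their probabilities satisfy $w_u\lesssim\prod_l(1+|u_l|)^{-1-\nu}$. With $\ell_u=\log(2+\Vert u\Vert)$, it follows that
\begin{equation}\label{eq:cells}
\sum_uw_u^s\ell_u^C<\infty\qquad\text{for every }s>1/(1+\nu)\text{ and every }C .
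\end{equation}
Let $U(f,\psi)$ be the set of cells on which $\psi\circ f$ is nonconstant as a function of $(x,\varepsilon)$.

\begin{lemma}[Dictionary]\label{lem:dict}
There is a countable family $\mathcal A$ of mean-zero functions with $\Vert g\Vert_2\le1$, with costs $c(g)\ge\log n$ satisfying $\sum_ge^{-c(g)}\le1$, such that the following holds. For every admissible coordinate $f$ and every $\psi\in\Psi$, the centered version of $x\mapsto\E\psi(f(x,\epsilon))$ has an expansion $\sum_g\theta_gg$ whose weight $W=\sum_g|\theta_g|^rc(g)^{1-r/2}$ satisfies
\[
W\lessapprox L_\psi^r\sum_{u\in U(f,\psi)}w_u^r\ell_u\quad\text{for }\Ppr,\qquad
W\lessapprox L_\psi^r\Big(\sum_{u\in U(f,\psi)}w_u\Big)^r\quad\text{for }\Pone .
\]
\end{lemma}

\begin{proof}
For $\Ppr$, fix $\psi$ and $u$. As $f$ varies, consider the centered versions of $L_\psi^{-1}\E[\psi(f(x,\epsilon))\mid\epsilon\in\text{cell }u]$. By Lemma~\ref{lem:cover}, they are uniformly bounded and have entropy $\lesssim\delta^{-\alpha}\ell_u\log n$. Write each as a telescoping sum along centered $2^{-l}$-covers. The level-$l$ increments have norm $O(2^{-l})$, and the logarithm of their number is $O(2^{l\alpha}\ell_u\log n)$.

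Put the normalized increments in $\mathcal A$, with cost $C2^{l\alpha}\ell_u\log n$. For large $C$, the condition on the costs holds after summing over $\psi,u,l$. Each function has weight
\[
\lesssim\ell_u\log n\sum_l2^{-l\{r-\alpha(1-r/2)\}}\lessapprox\ell_u .
\]
Multiply by $L_\psi w_u$ and sum over $u$. Cells outside $U(f,\psi)$ contribute only constants.

For $\Pone$, the chain rule shows that $\psi(f(\cdot,\varepsilon))\in\mathcal D^\beta(CL_\psi)$ for each $\varepsilon$. Hence the centered expectation, divided by $L_\psi\sum_{u\in U(f,\psi)}w_u$, lies in a fixed bounded H\"older ball on some $t$ covariates. The union of these balls has entropy $\lesssim\delta^{-t/\beta}\log n$. Apply the same telescoping argument once to this union.
\end{proof}

\noindent\textbf{Selection.}
We use the following property of the median of means \citep[Theorem 2]{LM}. For every $v\ge1$, there is an estimator of the mean of $n$ i.i.d.\ real variables $V$ whose error is at most $C(v\,\E V^2/n)^{1/2}$ with probability at least $1-e^{-v}$. It does not require knowledge of $\E V^2$. For $v\ge cn$, we take it to be zero.

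For a finite nonempty $S\subset\mathcal A$, put $c(S)=\sum_{g\in S}c(g)$. Choose a $1/2$-net of the unit sphere of its span, with at most $5^{|S|}$ points. For each statistic $Z$ and each net point $g$, estimate $\E[Zg(X)]$ with $v=C_1c(S)$. Do the same for $g=1$, with cost $\log n$. Write
\[
m_P^Z(x)=\E_P[Z\mid X=x],\qquad (s_P^Z)^2=\sup_x\E_P[Z^2\mid X=x].
\]
Call $P$ \emph{compatible} if every estimate is within $C_2s_P^Z\sqrt{c(S)/n}$ of $\langle m_P^Z,g\rangle$. We have $5^{|S|}\le e^{2c(S)}$, $c(S)\ge\log n$ and $\sum_Se^{-c(S)}\le e$. For large $C_1,C_2$, a union bound thus makes the true model compatible with probability at least $1-1/n$.

The estimator is any compatible model $P'$ in the class, or a fixed model if none exists. Only finitely many constraints are nontrivial. After doubling $C_2$, the choice can therefore be made measurably from a countable subclass.

Call a function $D$ \emph{$\lambda$-small} if
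\[
\Big|\int D\Big|\le\lambda\sqrt{\log n},\qquad |\langle D,g\rangle|\le\lambda\sqrt{c(S)}\Vert g\Vert_2\quad\text{for all finite }S\text{ and }g\in\operatorname{span}S .
\]
When both $P$ and $P'$ are compatible, $D^Z=m_P^Z-m_{P'}^Z$ is $\lambda$-small with
\begin{equation}\label{eq:small}
\lambda=C(s_P^Z+s_{P'}^Z)/\sqrt n .
\end{equation}
The next lemma combines the constraints on individual summands with the constraint on their sum.

\begin{lemma}[Sums]\label{lem:sum}
Suppose each $D_i$ is $\lambda_i$-small and its centered version has an expansion of weight at most $W_i$. Then
\[
\Vert D_i\Vert_2^2\le2\lambda_i^{2-r}W_i+\lambda_i^2\log n .
\]
If the finite sum $D=\sum_iD_i$ is also $\Lambda$-small, then
\[
\Vert D\Vert_2^2\le2\Lambda\sum_i\lambda_i^{1-r}W_i+\Lambda^2\log n .
\]
\end{lemma}

\begin{proof}
The logarithmic terms bound the squared means, so assume that all functions are centered. We may also assume $\lambda_i>0$. Write $D_i=\sum_g\theta_gg$. Keep each term independently with probability $p_g=\min\{1,|\theta_g|/(\lambda_i\sqrt{c(g)})\}$, and divide it by $p_g$. Call the result $\tilde D_i$ and its support $S_i$. Then
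\[
\E\tilde D_i=D_i,\qquad N_i:=\E c(S_i)\le\lambda_i^{-r}W_i,\qquad \E\Vert\tilde D_i\Vert_2^2\le\Vert D_i\Vert_2^2+\lambda_i^2N_i .
\]
In particular, $S_i$ is almost surely finite. Smallness and Cauchy--Schwarz give
\[
\Vert D_i\Vert_2^2=\E\langle D_i,\tilde D_i\rangle\le\lambda_i\sqrt{N_i}\,(\Vert D_i\Vert_2^2+\lambda_i^2N_i)^{1/2}.
\]
Hence $\Vert D_i\Vert_2^2\le2\lambda_i^2N_i$. In the same way, $\langle D,D_i\rangle=\E\langle D,\tilde D_i\rangle\le\sqrt3\,\Lambda\lambda_iN_i$. Sum over $i$.
\end{proof}

\subsection{Risk of the Estimator}

The loss is bounded, so we may assume that the true model $P$ and the estimate $P'$ are both compatible. Fix a grid value of $\tau$. Weights are subadditive, so Lemma~\ref{lem:dict} also bounds the weights of differences between the two models.

\medskip\noindent\emph{Step 1: marginals.}
Consider the two trigonometric statistics at frequency $\omega$ for response $j$. By \eqref{eq:osc}, $(s_P^Z+s_{P'}^Z)^2$ is at most a constant times
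\[
s_j^2(\omega)=\omega^2+(\E_P+\E_{P'})\big[|e^{\mathrm i\omega Y_j}-1|^2\mid X=0\big].
\]
Their weights are $\lessapprox|\omega|^r$, by Lemma~\ref{lem:dict} and \eqref{eq:cells}. Lemma~\ref{lem:sum} therefore bounds the squared $L^2$ distance between the two conditional characteristic functions at $\omega$ by $\lessapprox\Delta_ns_j^2(\omega)$.

The conditional moments of $Y_j$ of order $\min\{1,\nu/2\}$ are uniformly bounded, so these characteristic functions are uniformly H\"older in $\omega$. For large $A'$, the bound thus extends to all $|\omega|\le A'\log n$ with an additive error $n^{-A-1}$. The remaining frequencies have $N(0,2h)$-probability at most $n^{-A-1}$. Integrating against this law, which is the spectral measure of the kernel, gives
\begin{equation}\label{eq:marg}
\E_X\sum_j\Vert\mu_j-\mu_j'\Vert^2\lessapprox\Delta_n\{1+a(0)+a'(0)\}.
\end{equation}
The squared tensor difference is at most $d\sum_j\Vert\mu_j-\mu_j'\Vert^2$, and $a,a'\le d$. This proves both upper bounds for fixed $\bar d$.

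\medskip\noindent\emph{Step 2: reduction to $a,a'\lesssim\log n$.}
Since $2\zeta(y-z)=\Vert\phi(y)-\phi(z)\Vert^2$, we have
\begin{equation}\label{eq:tri}
\zeta(y)\le2\zeta(z)+2h(y-z)^2 .
\end{equation}
Together with \eqref{eq:osc}, this gives $\sup a\le2\inf a+C\tau$, and likewise for $a'$. The statistic $\sum_j\zeta(Y_j)$ has conditional second moment at most $a^2+a$. By \eqref{eq:small},
\[
\Big|\int(a-a')\Big|\lesssim\sqrt{n^{-1}\log n}\,(1+\sup a+\sup a').
\]
For large $n$, these inequalities imply $\sup a+\sup a'\lesssim\min\{\inf a,\inf a'\}+\log n$.

Let $\tilde Y_j$ be a conditionally independent copy of $Y_j$. It satisfies $|\tilde Y_j|\le C$ with conditional probability at least $1/2$. Applying \eqref{eq:tri} on this event gives
\[
\Vert\mu_j\Vert^2=1-\E[\zeta(Y_j-\tilde Y_j)\mid X]\le1-a_j/4+Ch.
\]
Hence $\Vert\bigotimes_j\mu_j\Vert^2\le e^{-a/4+C\tau}$. If both infima exceed a large multiple of $\log n$, both embeddings have squared norm at most $1/n$, and we are done. We may therefore assume that $\sup a+\sup a'\lesssim\log n$.

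\medskip\noindent\emph{Step 3: the sum at level $M$.}
For each model, consider the cells on which $|f_j|\ge M-2$ at some point $(x,\varepsilon)$. Let $\rho_j$ be the larger of their two total probabilities. If $M$ exceeds a constant, \eqref{eq:osc} gives $|f_j|\ge M/2$ throughout these cells. Consequently $\rho_j\lesssim M^{-\nu}$ and $\zeta(M/2)\rho_j\le a_j(0)+a_j'(0)$. Since $hM^2\lessapprox\zeta(M/2)$,
\begin{equation}\label{eq:theta}
\Theta:=hM^2\sum_j\rho_j\lessapprox\min\{1,M^{2-\nu}\}=M^{2-\bar\nu}.
\end{equation}
For bounded $M$, the same conclusion follows from $\Theta\le\tau M^2$.

For $i\in I_M$, the statistic $\zeta_i(Y_j)$ vanishes outside these cells. By \eqref{eq:steps} and conditional independence, the conditional second moment of $Z_M$ is $\lessapprox\Theta^2+hM^2\Theta\lessapprox\Theta$. Thus \eqref{eq:small} holds for $\zeta_i(Y_j)$ and $Z_M$ with
\[
\lambda_{ji}\lessapprox hM\sqrt{\rho_j/n},\qquad \Lambda\lessapprox\sqrt{\Theta/n}.
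\]
The range of $f_j$ on a cell has bounded length, and $\zeta_i$ varies only on $[i-1,i+1]$. Each cell therefore belongs to $U(f_j,\zeta_i)$ for a bounded number of indices $i$. Lemma~\ref{lem:dict} now gives
\[
\sum_{i\in I_M}W_{ji}\lessapprox(hM)^rM^\iota\rho_j^\vartheta .
\]
For $\Pone$, this holds with $(\iota,\vartheta)=(1-r,r)$, by H\"older's inequality over $i$. For $\Ppr$, it holds with $\iota=0$ and any $0<\vartheta<r-(1-r)/\nu$. Indeed, for a set $U$ of cells,
\[
\sum_{u\in U}w_u^r\ell_u\le\Big(\sum_{u\in U}w_u\Big)^\vartheta\Big(\sum_uw_u^{(r-\vartheta)/(1-\vartheta)}\ell_u^{1/(1-\vartheta)}\Big)^{1-\vartheta},
\]
and the last factor is finite by \eqref{eq:cells}.

Put $\gamma=(1-r)/2+\vartheta\in(0,1)$. Concavity and \eqref{eq:theta} give $h\sum_j\rho_j^\gamma\le\tau^{1-\gamma}(\Theta/M^2)^\gamma\lessapprox M^{-\bar\nu\gamma}$. Lemma~\ref{lem:sum} yields
\[
\Vert D^{Z_M}\Vert_2^2\lessapprox\Delta_n\sqrt\Theta\,M^{1+\iota}h\sum_j\rho_j^\gamma+\frac1n
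\lessapprox\Delta_nM^{2+\iota-\bar\nu/2-\bar\nu\gamma}+\frac1n .
\]
It remains to check that the power of $M$ is negative.
\begin{itemize}
\item For $\Pone$, it equals $3-\bar\nu-r(1+\bar\nu/2)$. This is negative because $1-r/2<\kappa_1(\nu)$.
\item For $\Ppr$ with $\nu\ge2$, it tends to the same value as $\vartheta\uparrow r-(1-r)/\nu$.
\item For $\Ppr$ with $\nu\le2$, it tends to $2(1-r)/\nu-r$. This is negative because $1-r/2<(\nu+1)/(\nu+2)$.
\end{itemize}
In the last two cases, fix $\vartheta$ sufficiently close to its upper limit.

\medskip\noindent\emph{Step 4: conclusion.}
There are $O(\log n)$ levels, and the omitted steps contribute at most $n^{-2}$ to each of $a$ and $a'$. Thus $\Vert a-a'\Vert_2^2\lessapprox\Delta_n$. Lemma~\ref{lem:tensor} and \eqref{eq:marg} bound the integrated squared distance between the embeddings by $\lessapprox\Delta_n$, uniformly over the grid of $\tau$. This completes the proofs of Theorems~\ref{thm:one} and \ref{thm:deep}. \qed

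\end{document}
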